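# When Accurate Gradients Still Fail to Control: A Curvature Theory of Nonlinear Accentuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoding models control neurons by gradient ascent on their own output. A recent linear theory traces failures of control to errors in the input gradient, and leaves the nonlinear case open. We determine how many derivatives a nonlinear model must get right. Let $L$ be the Laplacian weighted by a smooth positive image density. Call a neuron regular if its gradient is Lipschitz and square integrable and its weighted Laplacian is sub-Gaussian. For gradient flow in dimension at least five, and a smooth regular neuron whose gradient is almost never zero, small error in the Sobolev norm $H^s$ guarantees control if and only if $s\ge2$. Below this threshold, a model can write a faint watermark into its stimulus and then respond to the watermark. We also find the exact worst case for such flows. As prediction error vanishes, the largest fraction of seeds on which a model with $\|Lf\|\le B$ can fail at time $T$ tends to an explicit function of $BT$, the same for every image density. For Gaussian images, our certificate extends to discrete ascent with a step size independent of dimension and covariance. Finally, exact gradient-penalized distillation on the unlabeled image distribution turns any locally Lipschitz predictor of a regular neuron into a controller. Prediction error $\varepsilon$ yields response error $O(\varepsilon)$ and stimulus error $O(\sqrt\varepsilon)$, at any fixed horizon and confidence. Both rates are dimension-free and optimal uniformly over image distributions.

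## 1 Introduction

In model-based control of visual neurons, an image is optimized against a fitted model and then shown to the animal (Bashivan et al., 2019; Walker et al., 2019). Prince et al. (2026) found that equally accurate models differ greatly in how well this works. Anonymous (2026) explained the effect for linear neurons, linear features and Gaussian images: weight errors along low-variance directions barely affect prediction, but they dominate the gradient. That work proposes a gradient-energy factor $T_\phi$ as a diagnostic for deep networks, and notes that its relation to nonlinear control is unproved. Two questions remain. What must be checked on natural images to certify a nonlinear controller? Can a good predictor be made into one without new recordings?

Both answers depend on an effect that linear models cannot show. A linear model translates every seed by the same vector, whereas *a nonlinear model can bring different seeds together*. An arbitrarily weak gradient can gather most seeds onto a set that natural images almost never visit. Errors on that set escape averages of both values and gradients. The rate of gathering is the weighted Laplacian of the model.

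Our contributions are:

- **(i)** a sharp threshold at two derivatives for certifying gradient-flow control of a regular neuron. It shows that $T_\phi$ alone is not a certificate, and that it bounds control error once curvature error is small (Sec. 3);
- **(ii)** the exact worst-case failure probability of gradient flow at given curvature, in the limit of perfect prediction (Sec. 4);
- **(iii)** a dimension-free bound for finite steps on Gaussian images, with no Lipschitz assumption on the model's gradient (Sec. 5);
- **(iv)** a label-free reduction from control to prediction for regular neurons, with optimal rates (Sec. 6).

The lower bounds in (i) and (ii) need dimension at least five. Proofs are in Apps. A–E.

**Related work.** Density bounds for flows in terms of a divergence are classical (Cruzeiro, 1983; DiPerna & Lions, 1989). Our sufficiency result for the flow applies their ideas. Prop. 4 is a version, for general flows, of the shift inequalities studied by Bobkov (1999). Its Cauchy–Schwarz relaxation has the form of the Mandelstam–Tamm (1945) speed limit, which we replace by the sharp law. The injectivity argument for finite steps adapts Ambrosio, Bruè & Trevisan (2018).

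In diffusion sampling, Li et al. (2024) assume a small Jacobian error, and show by a sawtooth example that small score error does not control total variation. Geirhos et al. (2024) build circuits that behave differently on natural and synthesized images. Our counterexample combines these two mechanisms. It starts from natural seeds and is invisible in every $H^s$ with $s<2$.

Uniform-norm recovery would also imply control, but it can be much harder than prediction (Dong & Ma, 2023; Ding et al., 2026), and we do not need it. Gradient penalties go back to Drucker & LeCun (1992). Smoothing a function to obtain a bounded Laplacian is a standard device in the theory of flows (Ambrosio & Trevisan, 2014).

## 2 Accurate gradients and control dissociate in nonlinear models

**Example 1 (Writing and reading a watermark).** Let $x=(y,z)$ be a nondegenerate Gaussian image, with $z\in\mathbb R^4$ outside the receptive field of the neuron $g(y)$. Let $g'(y)$ be another function. Suppose both are smooth and bounded, with bounded derivatives up to order two. For a step size $\eta>0$, put

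$$f=g+\underbrace{\frac1{\eta\omega^2}\sum_{i=1}^4H(\omega z_i)}_{\text{writer}}+\underbrace{\chi_r(\omega z)\,(g'-g)}_{\text{reader}} .$$

Here $H$ is smooth and $1$-periodic, with $H(u)=-u^2/2$ for $|u|\le(1-\delta)/2$. The periodic cutoff $\chi_r$ equals one within distance $r/2$ of $\mathbb Z^4$ and vanishes beyond distance $r$.

The writer has gradient $O(1/\omega)$. The reader has gradient $O(\omega/r)$ on a set of probability $O(r^4)$. Take $r=\omega^{-2}$ and let $\omega\to\infty$. The mean-square errors of both $f$ and $\nabla f$ then vanish.

Yet for a fraction of seeds tending to $(1-\delta)^4$, the first step $x\mapsto x+\eta\nabla f(x)$ rounds $\omega z$ to a lattice point. From then on $z$ is fixed, $y$ ascends $g'$, and the model reports $g'$. With $g'=-g$, the optimizer performs gradient descent on the neuron.

## 3 Three errors, three orders of derivative

**Images and models.** Images have law $P$, with a smooth positive density $p$ on $\mathbb R^d$. Every distribution has such a density after adding arbitrarily little Gaussian noise. Write $\|\cdot\|$ for the $L^2(P)$ norm, and set

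$$Lf=\Delta f+\nabla\log p\cdot\nabla f,\qquad \|f\|_{H^s}=\|(1-L)^{s/2}f\|. \tag{1}$$

A function is *admissible* if it is $C^2$ and $f,Lf\in L^2(P)$. We call $\|Lf\|$ its *curvature*. For $P=\mathcal N(0,\Sigma)$,

$$\|Lf\|^2=\mathbb E\,\Gamma,\qquad \Gamma:=\|\nabla^2f\|_F^2+\nabla f^\top\Sigma^{-1}\nabla f. \tag{2}$$

The second term measures motion along low-variance directions, as in the linear theory. The first has no linear counterpart.

**Accentuation.** From a seed $x_0\sim P$ we run one of two schemes up to time $T$.

- The *flow* is $\dot x_t=\nabla f(x_t)$. We assign it step size $\eta=0$.
- *Finite steps* are $x_{t+\eta}=x_t+\eta\nabla f(x_t)$, with $t,T\in\eta\mathbb N$.

The path $x_t^g$ uses the same seed and scheme, with the neuron $g$ in place of $f$. It is the path of a perfect model.

**Regular neurons.** An admissible $g$ is *$K$-regular* if $\|\nabla g\|\le K$, the gradient $\nabla g$ is $K$-Lipschitz, and $\mathbb E\exp((Lg/K)^2)\le2$.

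For example, let the images be Gaussian and let $g(x)=\varphi(U^\top x)$, where $\varphi$ is smooth with $|\nabla\varphi|\le1$ and $\|\nabla^2\varphi\|_{\rm op}\le1$. Then $|Lg|\le\|U\|_F^2+|U^\top\Sigma^{-1}x|$. So $g$ is $K$-regular, with $K$ depending only on $\|U\|_F$ and $\|\Sigma^{-1/2}U\|_F$. The function $\varphi$ may be a network of any depth.

**Theorem 2 (The threshold is two derivatives).**

*(a) For all $K,T>0$ and $\delta\in(0,1)$ there are $c,C>0$, depending only on $K,T,\delta$, with the following property. Let $g$ be $K$-regular, let $f$ be admissible, and suppose $h=f-g$ satisfies $\|Lh\|\le c$. Use the flow or, if $P$ is Gaussian, steps of size $\eta\le c$. With probability at least $1-\delta$, the path exists on $[0,T]$ and*

$$|f(x_T)-g(x_T)|\le C\|h\|,\qquad \sup_{t\le T}|x_t-x_t^g|\le C\|\nabla h\|. \tag{3}$$

*For the flow, on the same event, $\sup_{t\le T}|h(x_t)|\le C(\|h\|+\|\nabla h\|+\|\nabla h\|^2)$.*

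*(b) Let $d\ge5$, $0\le s<2$ and $\delta\in(0,1)$. Let $g$ be smooth, with $\nabla g\neq0$ almost everywhere. There are $h\in C_c^\infty$ with $\|h\|_{H^s}$ arbitrarily small such that, with probability at least $1-\delta$, the flow of $f=g+h$ satisfies*

$$|x_t-x_0|\le\delta,\qquad |g(x_t)-g(x_0)|\le\delta,\qquad f(x_t)-f(x_0)\ge1/\delta\qquad\text{for all }t\ge\delta. \tag{4}$$

*These $h$ can be supported in one compact set that avoids any prescribed finite set. (Proofs: Apps. C, D.)*

Consider a neuron that meets both sets of assumptions, and fix $T>0$. Convergence of admissible models to $g$ in $H^s$ then forces $\sup_{t\le T}|f(x_t)-g(x_t)|\to0$ in probability, along the flow, **exactly when $s\ge2$**. Held-out prediction is the case $s=0$, and gradient diagnostics are the case $s=1$.

| Order | Error | Ridge statistic | Role in control |
|---|---|---|---|
| 0 | $\lVert h\rVert$ | held-out error | bounds the response error, once $\lVert Lh\rVert$ is small |
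| 1 | $\lVert\nabla h\rVert$ | $T_\phi$ | bounds the stimulus error, once $\lVert Lh\rVert$ is small |
| 2 | $\lVert Lh\rVert$ | $C_\phi$ | limits concentration on rare images |

Table 1: The three errors of one predictor.

**Ridge regression on nonlinear features.** Let the feature map $\phi$ have admissible coordinates. Fit $\hat f=\hat w^\top\phi$ by ridge regression with penalty $\lambda$ on $n$ fixed images. The responses are those of $g$ plus independent centered noise of variance $\sigma^2$. Let $(s_k,v_k)$ be the eigenpairs of the empirical second-moment matrix of the features. Put $\phi_k=v_k^\top\phi$ and

$$T_\phi=\sum_k\frac{s_k}{(s_k+\lambda)^2}\|\nabla\phi_k\|^2,\qquad C_\phi=\sum_k\frac{s_k}{(s_k+\lambda)^2}\|L\phi_k\|^2 .$$

The first is the fixed-design form of the diagnostic of Anonymous (2026). Let $\bar f$ be the fit to noiseless responses.

**Corollary 3 (When the gradient diagnostic is valid).** *Take the neuron, scheme and constants of Thm. 2(a). If $\|L(\bar f-g)\|^2+\sigma^2C_\phi/n\le c^2\delta$, then with probability at least $1-3\delta$ over noise and seed, accentuation of $\hat f$ satisfies*

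$$\sup_{t\le T}|x_t-x_t^g|^2\le\frac{C^2}{\delta}\Big(\|\nabla(\bar f-g)\|^2+\frac{\sigma^2}{n}T_\phi\Big).$$

*(Proof: App. C.)*

**A gauge that preserves the diagnostic.** Suppose $d\ge5$ and $\hat f$ is smooth, with nonzero gradient almost everywhere. Apply Thm. 2(b) to $\hat f$ with $s=1$, keeping $h$ zero near all recorded images. The backbone $\phi+h\hat w/|\hat w|^2$ then has the same readout, cross-validated penalty and held-out score as $\phi$. Its $T_\phi$ is arbitrarily close to the original value. So is its Gaussian-neighborhood version, because smoothed densities are bounded by a multiple of $p$ on the fixed support. Nevertheless, its flow passes any prescribed target increment while barely moving most seeds.

## 4 Gradient flow: an exact law for self-generated shift

We now drop all regularity assumptions on the neuron. Define the *concentration profile* of a model by

$$\Lambda(q)=\sup_{P(A)=q}\mathbb E[-Lf;\,A],\qquad 0\le q\le1 .$$

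It depends only on the law of $Lf$ on natural images, and involves no responses.

**Proposition 4 (Speed of concentration).** *Let $f$ be admissible and $A$ a Borel set. Let $q(t)$ be the probability that the flow has escaped to infinity by time $t$ or has $x_t\in A$. Then $q$ is Lipschitz and $q'\le\Lambda(q)$ almost everywhere. Hence, whenever $q(T)>P(A)$,*

$$\int_{P(A)}^{q(T)}\frac{dq}{\Lambda(q)}\le T. \tag{5}$$

*(Proof: App. A.)*

Take $A$ to be the set on which model and neuron disagree. Then (5) converts prediction error into control error. For a linear model on Gaussian images, it is the usual Gaussian shift inequality.

**The worst case.** Define an increasing function $\Theta:(0,2\pi)\to(0,1)$ parametrically by

$$b=\frac1{\psi-2\tan(\psi/2)},\qquad \Theta\big(\sqrt{b\psi^3}\big)=b\,(\psi-\sin\psi),\qquad \pi<\psi<2\pi. \tag{6}$$

Set $\Theta=1$ on $[2\pi,\infty)$.

**Theorem 5 (Exact failure probability).** *Let $d\ge5$ and $B,T>0$. Say that the flow fails if it escapes by time $T$ or if $|f(x_T)-g(x_T)|\ge1$. Then, for every smooth positive image density,*

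$$\lim_{\varepsilon\to0}\ \sup\big\{\Pr(\text{failure}):\ f\text{ admissible},\ \|Lf\|\le B,\ g\text{ Borel},\ \|f-g\|\le\varepsilon\big\}=\Theta(BT).$$

*The limit is unchanged if we also require $g=0$ and $\|\nabla f\|\le\varepsilon$. The upper bound holds in every dimension. (Proof: App. E.)*

We have $\Theta(u)\le u^2/\pi^2$, with asymptotic equality as $u\to0$. Failure on almost all seeds first becomes possible at $T=2\pi/B$. The simpler estimate $\Lambda(q)\le B\sqrt{q(1-q)}$ would give only half this time. Neither the dimension nor the image statistics appear in the law except through $B$.

## 5 Finite steps: a step size independent of dimension

A finite step can fold space onto itself, which a flow cannot do. The usual remedy takes $\eta$ below the inverse of the largest Hessian eigenvalue over all images. For Gaussian images, mean-square curvature is enough.

**Proposition 6 (Discrete concentration).** *Let $P=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, let $f$ be admissible, and let $\eta>0$. For a Borel set $A$, the probabilities $q_t=\Pr(x_t\in A)$ satisfy*

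$$q_{t+\eta}\le q_t+\eta\,\Lambda(q_{t+\eta})+110\,\eta^2\|Lf\|^2. \tag{7}$$

*(Proof: App. B.)*

Thus discrete ascent obeys an implicit Euler form of Prop. 4, with an error term that does not otherwise involve $d$ or $\Sigma$. The reason is that the step is injective outside a set of probability $O(\eta^2\|Lf\|^2)$. The same fact gives the discrete case of Thm. 2(a).

Finite steps do not lower the threshold. At every fixed $\eta$, Example 1 can be made arbitrarily accurate in any $H^s$ with $s<2$ (App. D).

## 6 Gradient-penalized distillation: from predictor to controller

A fitted network may have large or infinite curvature. We therefore replace it by

$$\tilde f=\operatorname*{arg\,min}_{u\in H^1}\ \|u-f\|^2+\tau\|\nabla u\|^2 . \tag{8}$$

This uses the image distribution and the predictor, but no responses. Although the penalty is first order, its minimizer satisfies the second-order equation $L\tilde f=(\tilde f-f)/\tau$. For a linear model on Gaussian images, (8) replaces the weight $\beta$ by $\Sigma(\Sigma+\tau I)^{-1}\beta$.

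**Theorem 7 (Control reduces to prediction).** *Let $f\in L^2(P)$ be locally Lipschitz. Then $\tilde f$ is admissible, and its accentuation has the following properties.*

*(a) If $f$ takes values in an interval of length $R$, then for every Borel neuron $g$ the flow satisfies*

$$\mathbb E\,|f(x_T)-g(x_T)|^2\le e^{RT/\tau}\|f-g\|^2 .$$

*(b) Let $g$ be $K$-regular and $\|f-g\|\le\varepsilon$, with $0<\varepsilon\le1$. Take $c$ and either scheme from Thm. 2(a), and set $\tau=\varepsilon/c$. There is $C'=C'(K,T,\delta)$ such that $\|\tilde f-g\|\le C'\varepsilon$ and, with probability at least $1-\delta$,*

$$|\tilde f(x_T)-g(x_T)|\le C'\varepsilon,\qquad\sup_{t\le T}|x_t-x_t^g|\le C'\sqrt\varepsilon .$$

*(c) For $\delta<1/2$, no procedure that sees only $f$, $P$ and the seed improves either rate uniformly over image densities and $K$-regular neurons. (Proofs: App. C.)*

Part (b) applies to any architecture and training method, including ReLU networks. Any prediction rate for a class of regular neurons is therefore also an achievable rate for the response error in control.

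## 7 Discussion

Nonlinear control can fail in two ways. The gradient can point in the wrong direction, which $T_\phi$ measures. The ascent can also concentrate seeds on images where the model was never tested, which only shows at second order. Once curvature limits this concentration, the familiar errors regain their meaning: prediction error bounds the response error, and gradient error bounds the stimulus error. Exact gradient-penalized distillation supplies the required curvature bound without further recordings.

**Limitations.** The counterexamples are constructed, and we do not show that ordinary training produces them. The constants in Thm. 2(a) are dimension-free but grow like $\exp(O(K^2T^2))$ for large $KT$. Curvature is a population quantity, and rare images can dominate it. Thm. 7 concerns the exact minimizer of (8); by Thm. 2(b), a nearly minimal objective value does not suffice. The finite-step results assume Gaussian images and plain gradient ascent. We have not tested $C_\phi$ on neuronal data.

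## A Gradient flow: proofs

**Toolkit.** We use these standard facts (Bakry et al., 2014, Chs. 1–3).

- The operator $L$ is essentially self-adjoint and nonpositive on $C_c^\infty\subset L^2(P)$.
- An admissible $f$ lies in its domain, with $\mathbb E\,Lf=0$ and $\|\nabla f\|^2=-\langle f,Lf\rangle$. For Gaussian $P$ it satisfies (2).
- The operators $S_t=e^{tL}$ and $R_\tau=(1-\tau L)^{-1}$ are Markov and preserve $P$.

The next lemma is the source of all our guarantees.

**Lemma 8 (Transfer).** *Let $f$ be admissible, $\alpha\ge0$ and $M=e^{\alpha T}$. Use the flow, or finite steps on Gaussian images. There is a weight $W(x_0)\in[0,1]$, equal to zero if the path escapes by time $T$, such that*

$$\mathbb E[W\,F(x_t)]\le M\,\mathbb E_PF\qquad\text{for all }F\ge0\text{ and }t\le T, \tag{9}$$

$$1-\mathbb EW\le TM\big(\mathbb E(-Lf-\alpha)_++99\,\eta\|Lf\|^2\big). \tag{10}$$

We prove it here for the flow, together with Prop. 4. App. B treats finite steps.

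*Step 1: the Jacobian.* The flow map $\Phi_t$ is a $C^1$ diffeomorphism from an open set $D_t$ onto $D_{-t}$. By Liouville's formula, on $D_t$,

$$J_t:=\frac{p\circ\Phi_t}{p}\det D\Phi_t=\exp\int_0^tLf(x_u)\,du .$$

Set $J_t=0$ outside $D_t$. By change of variables, $U_tF:=J_t\,F\circ\Phi_t$ is a contraction of $L^1(P)$.

By Fubini's theorem, $\int J_t\,(|Lf|+|\nabla f|)(x_t)\,dt$ is almost surely finite on bounded intervals. The first term shows that $J_t$ has a limit at any finite escape time. An escaping path has infinite length, so the second term forces this limit to be zero. Hence, almost surely, for all real $t$,

$$J_t=1+\int_0^tU_u(Lf)\,du. \tag{11}$$

*Step 2: the weight.* Put $k=(-Lf-\alpha)_+$. Let $W_t=\exp(-\int_0^tk(x_u)\,du)$ before escape, and $W_t=0$ afterwards. Since $-k\le Lf+\alpha$, we have $W_t\le e^{\alpha t}J_t$. This gives (9) for $W=W_T\le W_t$.

It also shows that $W_t$ is continuous at the escape time. Therefore

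$$1-\mathbb EW=\int_0^T\mathbb E[W_t\,k(x_t)]\,dt\le TM\,\mathbb Ek .$$

*Step 3: proof of Prop. 4.* We have $U_uF\to F$ in $L^1$ as $u\to0$. This is clear for $F\in C_c$, and extends by contraction. By (11), $J_{-\epsilon}=1-\epsilon Lf+o(\epsilon)$ in $L^1$, and $\mathbb E|1-J_{-\epsilon}|\le\epsilon\,\mathbb E|Lf|$.

Let $E_t=\{x\in D_t:\Phi_t(x)\notin A\}$, so that $q(t)=1-P(E_t)$. Since $E_{t+\epsilon}=\Phi_{-\epsilon}(E_t\cap D_{-\epsilon})$,

$$q(t+\epsilon)-q(t)=\mathbb E[1-J_{-\epsilon};\,E_t].$$

Thus $q$ is Lipschitz, with right derivative

$$\mathbb E[Lf;E_t]=\mathbb E[-Lf;E_t^c]\le\Lambda(q(t)).$$

The profile $\Lambda$ is the integral of the decreasing rearrangement of $-Lf$. It is therefore concave, with

$$\Lambda(0)=\Lambda(1)=0,\qquad\int_0^1(\Lambda')^2=\|Lf\|^2. \tag{12}$$

If $\Lambda\equiv0$, then $q$ cannot increase. Otherwise $\Lambda>0$ on $(0,1)$. Compose $q$ with a primitive of $\mathbf 1_{[u,v]}/\Lambda$, integrate in time, and let $u\downarrow P(A)$ and $v\uparrow q(T)$. This gives (5). ∎

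## B Finite steps: proofs

Let $P=\mathcal N(0,\Sigma)$ and $\Psi(x)=x+\eta\nabla f(x)$.

*Step 1: Gaussian smoothing.* The kernel of $S_t$ at $x$ is $\mathcal N(A_tx,\Sigma_t)$, where $A_t=e^{-t\Sigma^{-1}}$ and $\Sigma_t=\Sigma(I-A_t^2)$. Since $s(e^{2t/s}-1)\ge2t$ for every $s>0$, we have $\|\Sigma_t^{-1/2}A_t\|_{\rm op}^2\le1/(2t)$. Apply Cauchy–Schwarz to the derivative of the kernel, and to the ratio of two kernels. This gives

$$|\nabla S_tu|^2\le\frac{S_t(u^2)}{2t},\qquad |S_tu(z)|^2\le S_t(u^2)(x)\,e^{|z-x|^2/(2t)}. \tag{13}$$

Also, $\nabla^2S_tf=A_t(S_t\nabla^2f)A_t$.

*Step 2: the good set.* Put $Q=(Lf)^2+\Gamma$, so that $\mathbb EQ=2\|Lf\|^2$ by (2). Put $m=1/(7\eta)$ and

$$G=\Big\{x:\ \sup_{t>0}\frac1t\int_0^tS_uQ(x)\,du\le m^2\Big\}.$$

Hopf's maximal ergodic inequality (Krengel, 1985) states that this supremum exceeds $a$ with probability at most $\mathbb EQ/a$. Hence

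$$P(G^c)\le98\,\eta^2\|Lf\|^2. \tag{14}$$

By continuity and Fatou's lemma, $Q\le m^2$ on $G$. Since $\nabla S_\epsilon f\to\nabla f$ in $L^2$, we may remove a null set from $G$ so that this convergence holds pointwise on $G$ along a fixed sequence $\epsilon\downarrow0$.

*Step 3: $\Psi$ is injective on $G$.* For $x\in G$, the identity $\partial_uS_uf=S_uLf$ and (13) give

$$|\nabla f(x)-\nabla S_tf(x)|\le\int_0^t\sqrt{S_uQ(x)}\,\frac{du}{\sqrt{2u}}\le m\sqrt{2t}.$$

The last step uses Cauchy–Schwarz, and the fact that a decreasing weight is a mixture of indicators of intervals $[0,v]$.

Take distinct $x,y\in G$ and put $r=|x-y|$. By the definition of $G$, some $t\in[r^2,2r^2]$ has $S_tQ(x)\le2m^2$. For $z$ on the segment from $x$ to $y$, Step 1 gives

$$\|\nabla^2S_tf(z)\|_{\rm op}\le S_t(\sqrt Q)(z)\le\sqrt2\,e^{1/4}m<2m .$$

Therefore $|\nabla f(x)-\nabla f(y)|\le2mr+2mr+2mr$, and $|\Psi(x)-\Psi(y)|\ge r/7$.

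*Step 4: change of variables.* Let $J=\det(I+\eta\nabla^2f)\,(p\circ\Psi)/p$. On $G$ we have $\eta\|\nabla^2f\|_F\le1/7$. Using $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, and the form of the Gaussian density, we get

$$\log J\ge\eta Lf-\eta^2\Gamma\quad\text{on }G. \tag{15}$$

By injectivity, every $F\ge0$ satisfies

$$\mathbb E[J\,F\circ\Psi;\,G]\le\mathbb EF. \tag{16}$$

*Step 5: proof of Lemma 8.* Put $w=\mathbf 1_G\min(1,e^{\alpha\eta}J)$ and $W_{k\eta}=\prod_{i<k}w(x_{i\eta})$. By (16) and induction, $\mathbb E[W_tF(x_t)]\le e^{\alpha t}\mathbb EF$. This gives (9) for $W=W_T$.

By (15), $1-w\le\mathbf 1_{G^c}+\eta(-Lf-\alpha)_++\eta^2\Gamma$. Insert this bound into

$$1-W=\sum_{t<T}W_t\,(1-w(x_t)).$$

The sum has $T/\eta$ terms, so (2) and (14) give (10).

*Step 6: proof of Prop. 6.* Let $A'=\Psi^{-1}(A)$. Use (14)–(16) and $J\ge1+\log J$:

$$\begin{aligned}P(A)&\ge\mathbb E[J;A'\cap G]\\&\ge P(A')+\eta\,\mathbb E[Lf;A']-P(G^c)-\eta\|Lf\|\sqrt{P(G^c)}-\eta^2\|Lf\|^2\\&\ge P(A')-\eta\Lambda(P(A'))-110\,\eta^2\|Lf\|^2 .\end{aligned}$$

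Apply this to the successive preimages of $A$. ∎

## C Certificate and distillation: proofs

**Proof of Theorem 2(a).** We use only the following hypothesis, which is weaker than $\|Lh\|\le c$:

$$Lf=u+v,\qquad\mathbb E\,e^{(u/K)^2}\le2,\qquad\|v\|\le c. \tag{17}$$

*Step 1: constants.* Under (17), $\|u\|\le K$ and $\mathbb E(|u|-\alpha)_+\le2Ke^{-\alpha^2/K^2}$. Choose $\alpha\ge0$ with $2KTe^{\alpha T-\alpha^2/K^2}\le\delta/4$. Put $M=e^{\alpha T}$ and

$$c=\min\Big\{1,\ \frac{\delta}{4TM\,(1+99(K+1)^2)}\Big\}.$$

For $\eta\le c$, Lemma 8 gives $1-\mathbb EW\le\delta/2$.

*Step 2: weighted errors.* By (9), $\mathbb E[W|h(x_T)|]\le M\|h\|$.

Since $\nabla g$ is $K$-Lipschitz, Gronwall's inequality gives

$$\sup_{t\le T}|x_t-x_t^g|\le e^{KT}\int_0^T|\nabla h(x_t)|\,dt .$$

For finite steps, the integral is replaced by its left Riemann sum. In both cases, the $W$-weighted mean is at most $e^{KT}TM\|\nabla h\|$.

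For the flow, we also have

$$\sup_{t\le T}|h(x_t)|\le|h(x_0)|+\int_0^T|\nabla h\cdot\nabla f|(x_t)\,dt .$$

Its weighted mean is at most $\|h\|+TM\|\nabla h\|(K+\|\nabla h\|)$.

*Step 3: removing the weight.* Every event $E$ satisfies $\Pr(E)\le\delta/2+\mathbb E[W;E]$. Let $E$ be the event that the path escapes, or that one of these errors exceeds $6/\delta$ times its bound. By Markov's inequality, $\mathbb E[W;E]\le\delta/2$. ∎

**Proof of Corollary 3.** The ridge weight has covariance

$$\frac{\sigma^2}n\sum_k\frac{s_k}{(s_k+\lambda)^2}\,v_kv_k^\top .$$

Hence $\mathbb E\|L(\hat f-g)\|^2=\|L(\bar f-g)\|^2+\sigma^2C_\phi/n$. The same identity holds with $\nabla$ and $T_\phi$ in place of $L$ and $C_\phi$. Apply Markov's inequality to both, and then Thm. 2(a). ∎

**Proof of Theorem 7.** The minimizer of (8) is $\tilde f=R_\tau f$. It solves $\tilde f-\tau L\tilde f=f$, an elliptic equation with smooth coefficients and locally Lipschitz data. By interior Schauder regularity, $\tilde f$ is $C^2$ and hence admissible.

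*(a)* Since $R_\tau$ is Markov, $\tilde f$ takes values in the same interval as $f$. Thus $|L\tilde f|\le R/\tau$. Lemma 8 with $\alpha=R/\tau$ gives $W=1$ almost surely. Apply (9) to $F=(f-g)^2$.

*(b)* With $h=f-g$, write $L\tilde f=R_\tau Lg+LR_\tau h$. By Jensen's inequality, the first term inherits the exponential bound of $Lg$. By the spectral theorem, the second has norm at most $\varepsilon/\tau=c$. So (17) holds for $\tilde f$.

Next, $\tilde f-g=R_\tau(h+\tau Lg)$. Since $\sqrt a/(1+\tau a)\le1/(2\sqrt\tau)$ for $a\ge0$,

$$\|\tilde f-g\|\le\varepsilon+\tau K,\qquad\|\nabla(\tilde f-g)\|\le\frac{\varepsilon+\tau K}{2\sqrt\tau}.$$

Substitute these bounds into (3).

*(c)* Take $f=0$. The constant neurons $\pm\varepsilon$ are both consistent with it. Any predicted response misses one of them by at least $\varepsilon$, with probability at least $1/2$.

For the stimulus rate, let $\varepsilon\le2K$. Take Gaussian images with an independent pixel $z$ of variance $2\varepsilon/K$. Put $g_\pm=\pm\sqrt{K\varepsilon/2}\;z$. Both neurons have norm $\varepsilon$. Both are $K$-regular, because $Lg_\pm\sim\mathcal N(0,K^2/4)$. Their endpoints are $T\sqrt{2K\varepsilon}$ apart. Any proposed stimulus misses one of them by at least half this distance, with probability at least $1/2$. ∎

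## D Failure below two derivatives: proofs

**Proof of Theorem 2(b).** We write the watermark in coordinates that the neuron's own flow leaves unchanged.

*Step 1: coordinates.* Near each point with $\nabla g\ne0$, the flow-box theorem gives a smooth submersion $z$ into $\mathbb R^4$ with $Dz\,\nabla g=0$. This uses $d-1\ge4$.

By Vitali's covering theorem, choose finitely many disjoint closed balls $B_j$ such that:

- each lies in such a neighborhood and avoids the prescribed finite set;
- each has diameter at most $\delta$, and $g$ oscillates by at most $\delta$ on it;
- their total probability exceeds $1-\delta/4$.

Choose strictly smaller concentric balls $B_j''\subset B_j'\subset B_j$ with $P(\bigcup_jB_j'')\ge1-\delta/2$. Take smooth cutoffs $\chi_j$, supported in the interior of $B_j$ and equal to one on $B_j'$.

Fix $c_0>0$ with $Dz_jDz_j^\top\succeq c_0I$ on every $B_j$. Fix $t_0\in(0,\delta]$ with

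$$t_0\sup_{B_j}|\nabla g|<\tfrac12\operatorname{dist}(B_j'',\partial B_j')\qquad\text{for every }j.$$

*Step 2: writer and reader.* Choose finitely many disjoint closed balls in the open unit cube of $\mathbb R^4$, with total volume above $1-\delta/4$. Call their integer translates *cells*. Let $H$ be smooth and periodic, with $\nabla H(y)=-(y-a)$ on the cell centered at $a$.

Let $\chi\ge0$ be smooth and radially nonincreasing, equal to one for $|y|\le1/2$ and zero for $|y|\ge1$. For large $\omega$, put

$$r=\omega^{-3/(2-s)},\qquad\gamma=\frac{\log(2/r)}{c_0t_0},\qquad N=\frac1\delta+3,$$

$$V(z)=\frac{\gamma}{\omega^2}H(\omega z)+N\sum_a\chi\Big(\frac{\omega z-a}{r}\Big),\qquad h=\sum_j\chi_j\cdot(V\circ z_j).$$

Implied constants below do not depend on $\omega$.

*Step 3: the norm is small.* On $B_j$, the law of $z_j$ has a bounded density with compact support. So the reader is supported on a set of probability $O(r^4)$. Its derivatives up to order two are $O(\omega^2/r^2)$. Its $L^2$ and $H^2$ norms are therefore $O(r^2)$ and $O(\omega^2)$. Those of the writer are $O(\gamma/\omega^2)$ and $O(\gamma)$.

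The spectral inequality $\|u\|_{H^s}\le\|u\|^{1-s/2}\|u\|_{H^2}^{s/2}$ gives

$$\|h\|_{H^s}=O\big(\gamma\omega^{s-2}+r^{2-s}\omega^s\big)\longrightarrow0, \tag{18}$$

because $\gamma=O(\log\omega)$.

*Step 4: capture.* As $\omega\to\infty$, the variable $\omega z_j(x_0)$ equidistributes modulo $\mathbb Z^4$ on $B_j''$. Hence, for large $\omega$, with probability at least $1-\delta$ the seed lies in some $B_j''$, the point $\omega z_j(x_0)$ lies in a cell, and the reader vanishes at $x_0$.

Fix such a seed. Let $a$ be the center of its cell and put $e_t=z_j(x_t)-a/\omega$. On this cell, $\nabla V=-\kappa e$ for a scalar function $\kappa\ge\gamma$. While the path is in $B_j'$,

$$\dot e=-\kappa\,Dz_jDz_j^\top e,\qquad\frac{d}{dt}|e|\le-c_0\kappa|e| .$$

So the path stays in the cell, and

$$\int|\nabla h(x_t)|\,dt\le\sup\|Dz_j\|_{\rm op}\int\kappa|e|\,dt=O(1/\omega).$$

By the choice of $t_0$, the path remains in $B_j'$ until time $t_0$. Cells have radius below one, so $|\omega e_{t_0}|\le e^{-c_0\gamma t_0}=r/2$. The reader then equals $N$.

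*Step 5: trapping.* We have $f(x_0)=g(x_0)+o(1)$ and $f(x_{t_0})\ge g(x_0)+N-\delta-o(1)$. The function $f$ is nondecreasing along the flow, while $f=g\le g(x_0)+\delta$ on $\partial B_j$. The path therefore never leaves $B_j$, and (4) follows. ∎

**Remark (Finite steps).** Take $r=\omega^{-3/(2-s)}$ in Example 1. The reader's support $E$ again has probability $O(r^4)$. The Gaussian drift in $L$ contributes $O(\omega/r)\,\||x|\mathbf 1_E\|=O(\omega)$, by Cauchy–Schwarz. So (18) holds there too, with $\gamma=1/\eta$.

## E The exact law: proofs

**Proof of Theorem 5.**

*Step 1: the function $\Theta$.* In (6), $d(1/b)/d\psi=-\tan^2(\psi/2)<0$. Hence $b$ increases from $0$ to $1/(2\pi)$. It follows that $\theta=b(\psi-\sin\psi)$ increases from $0$ to $1$, and $\sqrt{b\psi^3}$ increases from $0$ to $2\pi$.

The ratio $\Theta(u)/u^2=(\psi-\sin\psi)/\psi^3$ decreases from $1/\pi^2$. Indeed, its derivative has the sign of $3\sin\psi-\psi(2+\cos\psi)<0$.

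*Step 2: the extremal profile is a cycloid.* Fix $\theta\in(0,1)$, with parameters $\psi$ and $b$. Put $a=B\sqrt{b/\psi}$. On $[0,\theta]$, define $\Lambda_*$ by

$$q=b(\varphi-\sin\varphi),\qquad\Lambda_*(q)=a(1-\cos\varphi),\qquad0\le\varphi\le\psi .$$

Then $\Lambda_*'=(a/b)\cot(\varphi/2)$ and $\Lambda_*''=-k/\Lambda_*^2$, where $k=a^3/b^2$.

Continue $\Lambda_*$ beyond $\theta$ along its tangent line. This line reaches zero at $b(\psi-2\tan(\psi/2))=1$. Moreover,

$$T_\theta:=\int_0^\theta\frac{dq}{\Lambda_*}=\frac{b\psi}{a}=\frac{\sqrt{b\psi^3}}B,\qquad\text{so}\qquad\Theta(BT_\theta)=\theta .$$

For nonnegative $\Lambda\in H_0^1(0,1)$, integration by parts gives

$$\int_0^1\Lambda'\Lambda_*'=k\int_0^\theta\frac{\Lambda}{\Lambda_*^2}. \tag{19}$$

The boundary term at zero vanishes, since $\Lambda=O(q^{1/2})$ and $\Lambda_*'=O(q^{-1/3})$. Taking $\Lambda=\Lambda_*$ shows that $\int_0^1(\Lambda_*')^2=kT_\theta=B^2$.

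*Step 3: upper bound.* Suppose $\Theta(BT)<\theta<1$, so that $T_\theta>T$. Let $\|Lf\|\le B$ and $\|f-g\|\le\varepsilon$, with $\varepsilon^2<\theta$. The set $A=\{|f-g|\ge1\}$ has probability at most $\varepsilon^2$.

By (12), (19) and Cauchy–Schwarz, the profile of $f$ satisfies $\int_0^\theta\Lambda/\Lambda_*^2\le B^2/k=T_\theta$. Suppose the failure probability is at least $\theta$. Then (5) and the inequality $1/\Lambda\ge2/\Lambda_*-\Lambda/\Lambda_*^2$ give

$$T\ge\int_{\varepsilon^2}^\theta\frac{dq}\Lambda\ge T_\theta-2\int_0^{\varepsilon^2}\frac{dq}{\Lambda_*}.$$

This is false for small $\varepsilon$, uniformly in $f$, $g$ and $P$.

*Step 4: realizing a profile.* On a ball with center $x_*$ and radius $\rho$, put $q(x)=(|x-x_*|/\rho)^d$. Under normalized volume, $q$ is uniform on $[0,1]$. Given a nonnegative $\ell\in C_c^\infty(0,1)$, let $u$ be the radial function that vanishes outside the ball and has

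$$\nabla u=-\frac{\ell(q)}{d\cdot q}\,(x-x_*).$$

Then $u$ is smooth and nonnegative, $\Delta u=-\ell'(q)$, and its flow satisfies $\dot q=-\ell(q)$.

Hardy's inequality states that $\|\ell/q\|_2\le2\|\ell'\|_2$. It bounds the root mean square of $\nabla u$ on the ball by $\rho\|\ell'\|_2$. The Poincaré inequality then bounds that of $u$ by $2\rho^2\|\ell'\|_2$.

*Step 5: lower bound.* Fix $\varepsilon>0$ and $\theta<\Theta(BT)$, so that $T_\theta<T$. Choose $\gamma\in(0,1)$ with $T_\theta/(1-\gamma)<T$. Choose $\delta>0$ with $(1+\delta)^{3/2}(1-\gamma/2)<1$.

Inside a fixed large ball, take finitely many disjoint balls of total probability at least $1-\delta$. Make their radii $\rho$ so small that, on each ball,

$$\frac{\max p}{\min p}\le1+\delta,\qquad\rho\,|\nabla\log p|\le\delta,\qquad (\rho+2\rho^2)B\le\frac\varepsilon2 .$$

Place the potential of Step 4 in every ball, and call the sum $u$. For *every* profile with $\|\ell'\|_2\le(1-\gamma/2)B$, we have

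$$\|Lu\|\le(1+\delta)^{3/2}(1-\gamma/2)B<B,\qquad\|u\|+\|\nabla u\|\le\varepsilon/2 .$$

Next add to each ball a rescaled, nonnegative, radially nonincreasing bump. It equals one on $\{q\le q_0\}$ and vanishes on $\{q\ge2^dq_0\}$. Its radius is $r=O(q_0^{1/d})$, so its $H^2$ norm is $O(r^{d/2-2})$. This tends to zero because $d\ge5$. Fix $q_0<\theta$ so small that the resulting model has $\|Lf\|\le B$ and $\|f\|,\|\nabla f\|\le\varepsilon$, for all such profiles.

Finally, choose a nonnegative $\ell\in C_c^\infty(0,1)$ close to $(1-\gamma)\Lambda_*$ in $H_0^1$, and hence uniformly. We can then arrange both

$$\|\ell'\|_2\le(1-\gamma/2)B\qquad\text{and}\qquad\int_{q_0}^\theta\frac{dq}\ell<T .$$

The bumps only add inward velocity. So every seed with $q\le\theta$ has $q\le q_0$ at time $T$, and hence $f(x_T)\ge1$. With $g=0$, the failure probability is at least $\theta(1-\delta)/(1+\delta)$. Let $\delta\downarrow0$ and $\theta\uparrow\Theta(BT)$. ∎
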